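\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\usepackage{xspace}

\newcommand{\fr}{Fr\'echet\xspace}
\newcommand{\ER}{Erd\H{o}s--R\'enyi\xspace}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bP}{\bm{P}}
\newcommand{\blb}{\bm{\lambda}}
\newcommand{\Gk}{G^{(k)}}
\newcommand{\ebar}{\overline{e}_N}
\newcommand{\emea}{e_{\widehat{\bm{\mu}}}}
\newcommand{\emed}{e_{\widehat{\bm{m}}}}
\newcommand{\Rbar}{\overline{R}}

\begin{document}
\title{On the Largest Number of Edges of a \fr Median Graph under Spectral and Laplacian Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Largest Number of Edges of a \fr Median Graph}
\institute{}
\maketitle

\begin{abstract}
Ferguson and Meyer showed that, for the $\ell_2$ distance between adjacency spectra, the \fr mean and median of a sample of graphs have at most $9$ times the average number of edges. We study how far this bound can be sharpened or extended. For the $\ell_2$ distance between Laplacian spectra, and for the Frobenius distance between Laplacians, a linear bound holds for the mean but fails for the median. Over samples of $n$-vertex graphs with at most $m$ edges on average, $1\le m\le\binom n2$, the largest number of edges of a median has order
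$\min\{m^{4/3},\,mn^{1/4},\,m^{3/4}n^{1/2}\}$.
It is asymptotic to $mn^{1/4}/\sqrt8$ when $n^{3/4}\ll m\le n-1$. For the original distance, we prove that the best constant for the median lies between $2.11$ and $2.72$, so it exceeds the constant $2$ of the Hamming median. For the $\ell_p$ distance between adjacency spectra with $p\neq2$, no constant works for the mean, nor for the median if $p>1$.
\end{abstract}

\section{Introduction}
Let $\cG$ be the set of simple graphs on the vertices $\{1,\ldots,n\}$, and let $d$ be a pseudometric on $\cG$. A sample $G^{(1)},\ldots,G^{(N)}$ from $\cG$, in which repetitions are allowed, can be summarized by a graph that is close to all of its members \cite{frechet}.

\begin{definition}
For $q\in\{1,2\}$, the sample \fr function is
\begin{equation}
\widehat F_q(G)=\frac1N\sum_{k=1}^N d^q(G,\Gk),\qquad G\in\cG .
\end{equation}
A minimizer of $\widehat F_2$ over $\cG$ is a mean graph, and a minimizer of $\widehat F_1$ is a median graph.
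\end{definition}

Let $\ebar$ be the average number of edges in the sample. Ferguson and Meyer \cite{FM} asked whether $\ebar$ controls the number of edges of these summaries, and whether the answer depends on $d$. They proved that a Hamming median has at most $2\ebar$ edges, which is tight. For the $\ell_2$ distance between adjacency spectra they gave the bound $9\ebar$, for both the mean and the median. They concluded that edge density is hereditary, and they use this fact in their algorithm for the spectral mean \cite{FM2}.

Distances built on the Laplacian are also standard \cite{wills}. The Frobenius distance between Laplacians underlies the tests of Ginestet et al.\ \cite{ginestet}, and Sanchez and Meyer \cite{sanchez} estimate mean graphs using Laplacian spectra. Exact descriptions of mean graphs are known for some random models: Meyer \cite{meyer} treats inhomogeneous \ER graphs with the Hamming distance, and Feng, Tang and Hu \cite{feng} treat \ER graphs with the Frobenius distance between Laplacians. We know of no earlier worst-case analysis of the number of edges for the Laplacian distances.

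\subsection{Our main contributions}
We construct samples that limit the theorem of \cite{FM} in three ways.

First, heredity depends on both the distance and the statistic. For the two Laplacian distances, a mean has at most $5\ebar$ edges, whereas a median can have polynomially more. We determine the order of the worst case for every $n$ and every bound $1\le m\le\binom n2$ on $\ebar$. In one range of $m$ we also find the leading constant.

Second, for the median and the spectral distance of \cite{FM}, the constant $9$ can be lowered to $2.72$ but not to $2.11$. The constant $2$, which the Hamming distance suggests, fails already for samples of star forests.

Third, among the $\ell_p$ distances between adjacency spectra, only $p=2$ admits linear bounds for both the mean and the median.

The Laplacian examples exploit the known instability of the geometric median of nearly collinear points \cite{durocher}, through the classical criterion for a data point to be the median \cite{kuhn}. Gravin and Jia \cite{gravin} also pin a geometric median at a data point, for a different purpose. The matching upper bound combines a smoothed form of Weiszfeld's weights \cite{weiszfeld} with a random rounding to graphs.

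\section{Preliminaries and Notation}
A graph $G$ has $e(G)$ edges, adjacency matrix $\bA_G$, diagonal degree matrix $\bD_G$, and Laplacian $\bL_G=\bD_G-\bA_G$. We write $e_k=e(\Gk)$, so that $\ebar=\frac1N\sum_k e_k$. The numbers of edges of an arbitrary mean graph and of an arbitrary median graph are $\emea$ and $\emed$.

The vector $\blb(\bm X)$ lists the eigenvalues of a symmetric matrix $\bm X$ in nonincreasing order. A norm without a subscript is Euclidean for vectors and Frobenius for matrices. We use the Hoffman--Wielandt inequality \cite{hoffman} for symmetric matrices,
\begin{equation}
\|\blb(\bm X)-\blb(\bm X')\|\le\|\bm X-\bm X'\|. \label{HW}
\end{equation}
If $w$ is a probability vector and $x_w=\sum_k w_kx_k$ in a Euclidean space, then every point $y$ satisfies
\begin{equation}
\sum_k w_k\|y-x_k\|^2=\|y-x_w\|^2+\sum_k w_k\|x_k-x_w\|^2. \label{huygens}
\end{equation}

\subsection{Distances between graphs}
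\begin{definition}
For $1\le p\le\infty$, the $\ell_p$ adjacency spectral pseudometric is
\[
d_p(G,G')=\|\blb(\bA_G)-\blb(\bA_{G'})\|_p .
\]
\end{definition}
The pseudometric studied in \cite{FM} is $d_2$. Recall that $\|\blb(\bA_G)\|^2=2e(G)$.

\begin{definition}
The two Laplacian distances are $d(G,G')=\|\phi(G)-\phi(G')\|$, where $\phi(G)=\blb(\bL_G)$ in the spectral case and $\phi(G)=\bL_G$ in the Frobenius case.
\end{definition}
In both cases $\phi(G)$ determines $e(G)$, since the trace of $\bL_G$ is $2e(G)$.

\section{Main Results}
Fix one of the Laplacian distances. For a real number $1\le m\le\binom n2$, let $E(n,m)$ be the largest number of edges of a median graph, over all samples from $\cG$, of any size, with $\ebar\le m$. Set
\[
\Psi=\Psi(n,m)=\min\big\{m^{4/3},\ mn^{1/4},\ m^{3/4}n^{1/2}\big\}.
\]
The three terms give the minimum for $m\le n^{3/4}$, for $n^{3/4}\le m\le n$, and for $m\ge n$, respectively.

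\begin{theorem}\label{thm-lap}
The following hold for each of the two Laplacian distances.
\begin{enumerate}
\item[(a)] For all $1\le m\le\binom n2$,
\[
\tfrac1{400}\,\Psi(n,m)\le E(n,m)\le 32\,\Psi(n,m).
\]
\item[(b)] If $n\to\infty$, $m/n^{3/4}\to\infty$ and $m\le n-1$, then
\[
E(n,m)=(1+o(1))\,\frac{mn^{1/4}}{\sqrt8}.
\]
\item[(c)] For every sample, $\emea\le5\ebar$ and $|\emea-\ebar|\le\sqrt{3n\ebar}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemmata~\ref{lem-upper} and~\ref{lem-lower}, part (b) is Lemma~\ref{lem-constant}, and part (c) is Lemma~\ref{lem-mean}. \qed
\end{proof}

\begin{remark}
A sample with fewer than $n$ edges on average can thus have a median with order $n^{5/4}$ edges. In our examples the median copies a single member of the sample that is much denser than the others. Such a member is necessary, because $\emed\le5\max_ke_k$ always holds (Remark~\ref{rem-max}).
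\end{remark}

We next return to the pseudometric of \cite{FM}. Let $C^*$ be the supremum of $\emed/\ebar$ for $d=d_2$, over all $n$, all samples with $\ebar>0$, and all their medians.

\begin{theorem}\label{thm-adj}
We have
\[
2.11<\frac{91}{43}\le C^*\le\frac{16}{1+2\sqrt6}<2.72 .
\]
\end{theorem}
\begin{proof}
See Lemmata~\ref{lem-stars} and~\ref{lem-adj-upper}. \qed
\end{proof}

\begin{theorem}\label{thm-lp}
Let $1\le p\le\infty$ with $p\ne2$, and let $d=d_p$. There are $\varepsilon>0$ and a sequence of samples, with $n\to\infty$ and $\ebar\to\infty$, for which every mean graph has at least $\ebar^{\,1+\varepsilon}$ edges. If also $p\neq1$, the same statement holds for median graphs.
\end{theorem}
\begin{proof}
The samples are constructed in Subsection~\ref{sec-lp}. \qed
\end{proof}

\begin{remark}
None of the lower bounds relies on breaking ties: each holds for every minimizer of the sample that we construct. We do not determine the exact value of $C^*$, nor whether a linear bound holds for the median when $p=1$.
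\end{remark}

\section{Proofs of the main results}
Subsections~\ref{sec-mean}--\ref{sec-examples} treat the two Laplacian distances together. We first approximate any weighted average of the points $\phi(\Gk)$ by a graph, which settles the mean. We then show that a median is an approximate weighted mean, and we build samples that match the resulting bound. Subsections~\ref{sec-adj} and~\ref{sec-lp}, on adjacency spectra, can be read independently.

\subsection{The mean graphs computed using a Laplacian distance}\label{sec-mean}
For a probability vector $w=(w_1,\ldots,w_N)$, put
\[
x_w=\sum_k w_k\,\phi(\Gk),\qquad e_w=\sum_k w_ke_k .
\]

\begin{lemma}\label{lem-compare}
Let $Y\in\cG$ and $\Delta=\|\phi(Y)-x_w\|$. Then
\[
|e(Y)-e_w|\le\tfrac12\sqrt n\,\Delta\qquad\text{and}\qquad e(Y)-e_w\le\tfrac12\sqrt{e(Y)}\,\Delta .
\]
\end{lemma}
\begin{proof}
Let $\xi=x_w$ in the spectral case and $\xi=\blb(x_w)$ in the Frobenius case. Laplacians are positive semidefinite, so the entries of $\xi$ are nonnegative, and their sum is $2e_w$. Using (\ref{HW}) in the Frobenius case, we have $\|\blb(\bL_Y)-\xi\|\le\Delta$. Summing all coordinates of $\blb(\bL_Y)-\xi$ and applying Cauchy--Schwarz gives the first bound.

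The matrix $\bL_Y$ is a sum of $e(Y)$ matrices of rank one, so $\blb(\bL_Y)$ has at most $e(Y)$ nonzero coordinates. Summing over these coordinates only gives the second bound. \qed
\end{proof}

\begin{lemma}\label{lem-round}
For every $w$ there is a graph $Y\in\cG$ with $\|\phi(Y)-x_w\|^2\le12e_w$.
\end{lemma}
\begin{proof}
In the spectral case, first relabel each $\Gk$ so that its degrees are nonincreasing. This changes neither $x_w$ nor $e_w$. In both cases, let $\bA_w$ and $\bD_w$ be the $w$-averages of the adjacency and degree matrices of the sample.

Let $Y$ be the inhomogeneous \ER graph with edge probabilities $\bA_w$. Then $\mathbb E\,e(Y)=e_w$ and $\mathbb E\,\bD_Y=\bD_w$. A sum of independent Bernoulli variables has variance at most its mean, so
\[
\mathbb E\|\bD_Y-\bD_w\|^2\le2e_w,\qquad
\mathbb E\|\bA_Y-\bA_w\|^2\le\mathbb E\|\bA_Y\|^2=2e_w .
\]
Diagonal and off-diagonal matrices are orthogonal. In the Frobenius case we therefore get $\mathbb E\|\bL_Y-x_w\|^2\le4e_w$, which suffices.

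In the spectral case, the same estimates give a graph $Y$ with $\|\bL_Y-\bD_w\|\le2\sqrt{e_w}$. Because the degrees are sorted, $\blb(\bD_w)=\sum_kw_k\blb(\bD_{\Gk})$. Hence (\ref{HW}) yields
\[
\|\phi(Y)-x_w\|\le\|\bL_Y-\bD_w\|+\sum_kw_k\|\bA_{\Gk}\|\le2\sqrt{e_w}+\sqrt{2e_w}.
\]
Finally, $(2+\sqrt2)^2<12$. \qed
\end{proof}

\begin{lemma}\label{lem-mean}
Every mean graph satisfies $\emea\le5\ebar$ and $|\emea-\ebar|\le\sqrt{3n\ebar}$.
\end{lemma}
\begin{proof}
Take $w$ uniform. By (\ref{huygens}), a mean graph minimizes $\|\phi(\cdot)-x_w\|$, and this minimum is at most $\sqrt{12\ebar}$ by Lemma~\ref{lem-round}. Lemma~\ref{lem-compare} gives the second claim, and also $\emea\le\ebar+\sqrt{3\emea\ebar}$. The first claim follows because $1/5+\sqrt{3/5}<1$. \qed
\end{proof}

\subsection{The median graphs computed using a Laplacian distance}\label{sec-median}
Fix a median graph $M$. Write $R_k=d(M,\Gk)$ and $\Rbar=\frac1N\sum_kR_k$. Weiszfeld's iteration \cite{weiszfeld} uses weights proportional to $1/R_k$. We smooth them, so that a few graphs close to $M$ cannot carry all the weight.

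\begin{lemma}\label{lem-weisz}
Let $\tau>0$, and let $w_k$ be proportional to $1/(R_k+\tau)$. Then
\[
\|\phi(M)-x_w\|^2\le12e_w+\tau^2\qquad\text{and}\qquad e_w\le\ebar\,(1+\Rbar/\tau).
\]
\end{lemma}
\begin{remark}\label{rem-max}
Let $e_{\max}=\max_ke_k$, so that $e_w\le e_{\max}$. Applying Lemma~\ref{lem-compare} and letting $\tau\to0$ gives $\emed\le e_{\max}+\sqrt{3\emed e_{\max}}$. Hence $\emed\le5e_{\max}$.
\end{remark}
\begin{proof}
Let $Y$ be given by Lemma~\ref{lem-round}, and put $T_k=d(Y,\Gk)$. The inequality $(T_k-R_k-\tau)^2\ge0$ can be rewritten as
\[
T_k-R_k\le\frac{T_k^2-R_k^2+\tau^2}{2(R_k+\tau)} .
\]
The left-hand sides have a nonnegative sum, since $M$ is a median. Therefore $\sum_kw_kR_k^2\le\sum_kw_kT_k^2+\tau^2$, and (\ref{huygens}) gives the first claim. For the second, Jensen's inequality yields
\[
e_w=\frac{\frac1N\sum_ke_k/(R_k+\tau)}{\frac1N\sum_k1/(R_k+\tau)}\le\frac{\ebar}{\tau}\,(\Rbar+\tau). \tag*{\qed}
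\]
\end{proof}

To bound $\Rbar$, we compare $M$ with the empty graph:
\begin{equation}
\Rbar\le\frac1N\sum_k\|\phi(\Gk)\|. \label{Rbar}
\end{equation}
If $G$ has $e$ edges, then $\|\phi(G)\|^2=2e+\sum_{ij}(\deg i+\deg j)$, where the sum runs over the edges. Each summand is at most $\min\{e+1,2n-2\}$. Thus $\|\phi(G)\|^2\le\min\{e^2+3e,2ne\}$, and since $e$ is an integer,
\begin{equation}
\|\phi(G)\|\le\min\big\{2e,\ e+\tfrac32,\ \sqrt{2ne}\big\}. \label{norm}
\end{equation}

\begin{lemma}\label{lem-upper}
For $1\le m\le\binom n2$ we have $E(n,m)\le32\Psi$.
\end{lemma}
\begin{proof}
Suppose that $\ebar\le m$ and $h=e(M)\ge1$. Put $\nu=\min\{h,n\}$ and $\tau=h/\sqrt\nu$. Lemmata~\ref{lem-compare} and~\ref{lem-weisz} give
\[
h-e_w\le\tfrac12\sqrt\nu\,\big(\sqrt{12e_w}+\tau\big)\le\sqrt{3he_w}+h/2 .
\]
Since $1/16+\sqrt3/4<1/2$, this forces $e_w>h/16$. The second bound of Lemma~\ref{lem-weisz} now gives $h<16m(1+\Rbar\sqrt\nu/h)$. So either $h\le32m\le32\Psi$, or
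\[
h^2\le32\,m\Rbar\sqrt\nu .
\]
In the second case we use $\Rbar\le\min\{2m,\sqrt{2nm}\}$, which follows from (\ref{Rbar}), (\ref{norm}) and concavity. We obtain
\[
h^{3/2}\le64m^2,\qquad h^2\le64m^2\sqrt n,\qquad h^2\le32\sqrt2\,m^{3/2}n,
\]
and hence $h\le16\Psi$. \qed
\end{proof}

\subsection{Samples whose Laplacian medians have many edges}\label{sec-examples}
Let $s,t,j,h$ be positive integers with $t+2s\le n$ and $h\le\binom{n-t}2$. Let $H$ be a graph on $\{t+1,\ldots,n\}$ with $h$ edges, whose degrees differ by at most one. (A graph that minimizes the sum of the squared degrees has this property.) Then
\begin{equation}
\|\bL_H\|^2=\sum_i\deg i\,(\deg i+1)\le\frac{4h^2}{n-t}+4h. \label{LH}
\end{equation}
Let $K_{t,u}$ denote the complete bipartite graph between $\{1,\ldots,t\}$ and $\{t+1,\ldots,t+u\}$. Our sample consists of $j$ empty graphs, $j$ copies of $K_{t,2s}$, and one copy of $G^*=K_{t,s}\cup H$. Its average number of edges is
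\begin{equation}
\ebar=st+\frac h{2j+1}. \label{ebar}
\end{equation}
When the first $t$ vertices dominate the distances, $G^*$ lies almost halfway between the other two graphs. Its single copy is then enough to hold the median.

\begin{lemma}\label{lem-trap}
Every median of this sample has $st+h$ edges, provided that
\begin{equation}
2j\,\big(\|\bL_H\|+3t\sqrt s\big)<s\sqrt t . \label{trap}
\end{equation}
\end{lemma}
\begin{proof}
Write $\phi(K_{t,2s})=2a$ and $\phi(G^*)=a+z$. The first $t$ degrees of $K_{t,2s}$ show that $\|a\|\ge s\sqrt t$. Let $\bP$ be the diagonal projection on the first $t$ coordinates. For each $u$,
\[
\|\bL_{K_{t,u}}-u\bP\|^2=ut^2+2ut\le3ut^2 .
\]
Compare both $a+z$ and $a$ with $s\bP$ in the Frobenius case, and with $s\blb(\bP)$, through (\ref{HW}), in the spectral case. This gives
\[
\|z\|\le\|\bL_H\|+t\sqrt{3s}+\tfrac12t\sqrt{6s}\le\|\bL_H\|+3t\sqrt s .
\]
By (\ref{trap}), we have $2j\|z\|<\|a\|$.

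Let $r_\pm=\|a\pm z\|$ and $v_\pm=(a\pm z)/r_\pm$. As in the Dunkl--Williams inequality \cite{dunkl}, the bounds $\|v_+-v_-\|\le2$ and $r_++r_-\ge2\|a\|$ give
\begin{align*}
4\|z\|^2&=(r_+-r_-)^2+r_+r_-\|v_+-v_-\|^2\\
&\ge\tfrac14(r_++r_-)^2\|v_+-v_-\|^2\ \ge\ \|a\|^2\|v_+-v_-\|^2 .
\end{align*}
So $j\|v_+-v_-\|<1$. The sum of the distances from a point $a+z+\delta$ to the sample is
\[
j\|a+z+\delta\|+j\|a-z-\delta\|+\|\delta\|\ \ge\ j(r_++r_-)+j\langle v_+-v_-,\delta\rangle+\|\delta\| .
\]
For $\delta\neq0$ this exceeds $j(r_++r_-)$, the value at $\delta=0$. Every median $M$ therefore has $\phi(M)=\phi(G^*)$, and so $e(M)=e(G^*)$. \qed
\end{proof}

\begin{lemma}\label{lem-lower}
For $1\le m\le\binom n2$ we have $E(n,m)\ge\Psi/400$.
\end{lemma}
\begin{proof}
If $\Psi\le200m$, take a sample made of one graph with $\lfloor m\rfloor\ge m/2$ edges. Otherwise $m>200^3$, $n>200^4$ and $m<n^2/200^4$. Put $r=\min\{m,n\}$ and
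\[
h=\lfloor\Psi/100\rfloor,\qquad s=\lfloor r/4\rfloor,\qquad t=\lfloor m/(2s)\rfloor,\qquad j=\lceil h/m\rceil .
\]
Then $m<\Psi/200\le h\le n^2/100$, and
\[
r/5\le s\le n/4,\qquad m/4\le st\le m/2,\qquad t\le n/2,\qquad j\le2h/m .
\]
These parameters are admissible, and (\ref{ebar}) gives $\ebar\le m$. It remains to check (\ref{trap}).

The function $g(x)=\max\{\sqrt x,\,x/\sqrt n\}$ is increasing, and $g(m)=m/\sqrt r$. By (\ref{LH}), $\|\bL_H\|\le\sqrt{12}\,g(h)$. Also $t\sqrt s\le m/(2\sqrt s)\le\frac{\sqrt5}2g(m)$. The left-hand side of (\ref{trap}) is therefore at most $28\,h\,g(h)/m$.

By the definition of $\Psi$, both $\Psi^{3/2}$ and $\Psi^2/\sqrt n$ are at most
\[
\min\{m^2,\ m^{3/2}n^{1/2}\}=m\sqrt{rm}.
\]
Hence $h\,g(h)\le10^{-3}m\sqrt{rm}$, and the left-hand side of (\ref{trap}) is at most $0.028\sqrt{rm}$. The right-hand side is $\sqrt{s\cdot st}\ge\sqrt{rm/20}$, which is larger. \qed
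\end{proof}

\begin{lemma}\label{lem-constant}
If $n\to\infty$, $m/n^{3/4}\to\infty$ and $m\le n-1$, then $E(n,m)\sim mn^{1/4}/\sqrt8$.
\end{lemma}
\begin{proof}
For the lower bound, fix $0<\gamma<1/\sqrt8$ and take
\[
t=1,\qquad s=\lfloor m/2\rfloor,\qquad h=\lfloor\gamma mn^{1/4}\rfloor,\qquad j=\lceil h/m\rceil .
\]
These parameters are admissible for large $n$, and $\ebar\le m$. Since $h/n\to\infty$, (\ref{LH}) gives $\|\bL_H\|+3\sqrt s\le(2+o(1))h/\sqrt n$. The left-hand side of (\ref{trap}) is thus at most $(4\gamma^2+o(1))m<s$, and Lemma~\ref{lem-trap} applies.

For the upper bound, take a sample with $\ebar\le m$ and a median $M$ with $h=E(n,m)$ edges. We already know that $h$ has order $mn^{1/4}$, so $h/n\to\infty$ and $h/m\to\infty$. Put
\[
\tau=h^{3/4}n^{-1/4},\qquad\tau'=\sqrt{12h+\tau^2},\qquad h'=h-\tfrac12\sqrt n\,\tau' .
\]
Then $\tau'\sim\tau$, $h'\sim h$ and $\tau=o(m)$. Let $w$ be as in Lemma~\ref{lem-weisz}. We have $e_w\ge h'$: this is clear if $e_w>h$, and otherwise it follows from Lemmata~\ref{lem-compare} and~\ref{lem-weisz}. Equivalently,
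\begin{equation}
\frac1N\sum_k\frac{e_k-h'}{R_k+\tau}\ge0. \label{balance}
\end{equation}

Call an index $k$ heavy if $e_k>h'$. Let $\theta$ be the proportion of heavy indices, so that $\theta h'\le m$. Only heavy indices give positive terms in (\ref{balance}). Lemma~\ref{lem-compare}, with all the weight on $k$, gives $e_k-h\le\frac12\sqrt nR_k$. Each heavy term is therefore at most
\[
\frac{\sqrt n}2\cdot\frac{R_k+\tau'}{R_k+\tau}\le\frac{\sqrt n}2\cdot\frac{\tau'}{\tau}.
\]
By Markov's inequality, the indices with $e_k\le\sqrt{mh}=o(h)$ form a proportion $1-o(1)$ of the sample. By Cauchy--Schwarz, they contribute at most $-(1-o(1))h/(\Rbar+\tau)$ to (\ref{balance}). It follows that
\begin{equation}
(1-o(1))\,h\le\tfrac12\sqrt n\,\theta\,(\Rbar+\tau). \label{almost}
\end{equation}

In (\ref{Rbar}), we bound $\|\phi(\Gk)\|$ by $\sqrt{2ne_k}\le e_k\sqrt{2n/h'}$ for heavy $k$, and by $e_k+3/2$ for the others. This gives $\Rbar\le m-\theta h'+o(m)$. Multiplying (\ref{almost}) by $h'$, we conclude that
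\[
(1-o(1))\,h^2\le\tfrac12\sqrt n\;\theta h'\,\big(m-\theta h'+o(m)\big)\le(1+o(1))\,\frac{m^2\sqrt n}8 . \tag*{\qed}
\]
\end{proof}

\subsection{The median graphs computed using the $\ell_2$ adjacency spectral pseudometric}\label{sec-adj}
Here $d=d_2$. The example rests on two facts. Star forests at different scales have nearly orthogonal spectra, and no graph has a spectrum close to half that of a perfect matching.

\begin{lemma}\label{lem-stars}
There is a sequence of samples of star forests for which every median has at least $(91/43-o(1))\,\ebar$ edges.
\end{lemma}
\begin{proof}
Let $J\to\infty$ and $n=50\cdot4^J$. For $1\le i\le J$, let $S_i$ consist of $4^{J-i}$ disjoint stars with $4^i$ leaves each, together with isolated vertices. It has $n/50$ edges. The sample contains $50$ copies of each $S_i$, and $41J$ copies of a perfect matching. Thus $\ebar=\frac{43}{91}\cdot\frac n2$.

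Divide all spectra by $\sqrt n$. Let $x$ be the resulting unit vector for the matching, and let $x_i$ be the vector for $S_i$. The \fr function is proportional to
\[
f(y)=\frac{41}{50}\|y-x\|+\frac1J\sum_{i=1}^J\|y-x_i\| .
\]
The nonzero eigenvalues of $S_i$ are $\pm2^i$, each with multiplicity $4^{J-i}$, so $\langle x_i,x_l\rangle=2^{-|i-l|}/25$. This Gram matrix has row sums less than $1$, and hence $\sum_i\langle y,x_i\rangle^2\le\|y\|^2$ for every $y$. With $t=\|y\|^2$, we obtain
\begin{equation}
\bigg|\frac1J\sum_i\|y-x_i\|-\sqrt{t+\tfrac1{25}}\bigg|
\le\frac1J\sum_i\frac{2|\langle y,x_i\rangle|}{\sqrt{t+1/25}}\le\frac2{\sqrt J}. \label{orth}
\end{equation}

Now let $y$ be the normalized spectrum of a median $Y$, so that $t=2e(Y)/n$. We must show that $t\ge1-o(1)$, and we may assume $t\le1$. The matrix $\bA_Y$ is a sum of $e(Y)$ matrices of trace norm $2$, which gives the classical bound $\sum_i|\lambda_i(\bA_Y)|\le2e(Y)$. The matching has eigenvalues $\pm1$, so $\langle y,x\rangle\le t$ and $\|y-x\|^2\ge1-t$. Put
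\[
\psi(t)=\tfrac{41}{50}\sqrt{1-t}+\sqrt{t+\tfrac1{25}} .
\]
From $f(y)\le f(x)$ and (\ref{orth}) we get $\psi(t)\le\psi(1)+4/\sqrt J$. On the other hand, $\psi$ is concave, so
\[
\psi(t)-\psi(1)\ge(1-t)\big(\psi(0)-\psi(1)\big)=(1-t)\,\frac{51-\sqrt{2600}}{50}.
\]
Since $51^2=2601$, it follows that $1-t=O(J^{-1/2})$. \qed
\end{proof}

For the upper bound, we compare the median with the empty graph and with the sample graphs. The next lemma is the $\sqrt2$ bound for stars of Fekete and Meijer \cite{fekete}; we include a short proof.

\begin{lemma}\label{lem-sqrt2}
For any points $c,y_1,\ldots,y_N$ of a Euclidean space, some index $l$ satisfies $\sum_k\|y_l-y_k\|\le\sqrt2\sum_k\|y_k-c\|$.
\end{lemma}
\begin{proof}
Let $\rho_k=\|y_k-c\|$. If some $\rho_l=0$, take that index. Otherwise put $Z=\sum_k1/\rho_k$ and $w_k=1/(Z\rho_k)$. By (\ref{huygens}), $\sum_{k,l}w_kw_l\|y_l-y_k\|^2\le2\sum_kw_k\rho_k^2$. Hence
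\[
\sum_{l}w_l\sum_k\|y_l-y_k\|
\le\sum_{k,l}w_l\bigg(\frac{\|y_l-y_k\|^2}{2\sqrt2\,\rho_k}+\frac{\rho_k}{\sqrt2}\bigg)
\le\sqrt2\sum_k\rho_k . \tag*{\qed}
\]
\end{proof}

\begin{lemma}\label{lem-point}
Let $x$ be a unit vector and let $y$ be any vector. Put $r=\|y\|$, $R=\|y-x\|$ and $\rho=\|y-x/2\|$. Then
\[
Q:=4r^2+(R-r)+2(R-\sqrt2\rho)\ \ge\ \frac{1+2\sqrt6}4 .
\]
\end{lemma}
\begin{proof}
Put $a=R+r-1\ge0$, $b=R-r-\frac12$ and $v=2\rho$. The parallelogram law gives
\[
v^2=2r^2+2R^2-1=\tfrac14+2a+b+a^2+b^2,
\]
and substitution gives
\[
Q=\big(v-\tfrac1{\sqrt2}\big)^2+\tfrac32-2ab .
\]
If $b\le0$, then $Q\ge3/2$, which suffices. Otherwise let $u=\sqrt{2ab}$. Since $2a+b\ge2u$ and $a^2+b^2\ge u^2$, we have $u\le\sqrt{v^2+3/4}-1$. Therefore
\[
Q\ge\tfrac14+2\sqrt{v^2+3/4}-\sqrt2\,v\ge\tfrac14+\sqrt{3/2}.
\]
The last step is Cauchy--Schwarz for $(\sqrt2,\sqrt2)$ and $(v,\sqrt3/2)$. \qed
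\end{proof}

\begin{lemma}\label{lem-adj-upper}
Every median for $d_2$ satisfies $\emed\le\dfrac{16}{1+2\sqrt6}\,\ebar$.
\end{lemma}
\begin{proof}
Assume $\emed>0$, and divide all spectra by $\sqrt{2\emed}$. The median becomes a unit vector $x$, and $\Gk$ becomes a vector $y_k$. Define $r_k,R_k,\rho_k$ as in Lemma~\ref{lem-point}. Comparison with the empty graph gives $\sum_k(R_k-r_k)\le0$. Comparison with the sample graph provided by Lemma~\ref{lem-sqrt2}, for $c=x/2$, gives $\sum_k(R_k-\sqrt2\rho_k)\le0$. Averaging Lemma~\ref{lem-point} over $k$, we obtain
\[
\frac{\ebar}{\emed}=\frac1N\sum_kr_k^2\ge\frac{1+2\sqrt6}{16}. \tag*{\qed}
\]
\end{proof}

\subsection{The mean and median graphs when $d=d_p$ and $p\ne2$}\label{sec-lp}
We describe samples by rational weights, which are realized by repeating graphs. For a weighted set of points in $\R^n$, let $F_q(y)$ be the weighted average of the $q$-th powers of their $\ell_p$ distances to $y$.

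\begin{lemma}\label{lem-lp}
Let $1\le p<\infty$, $0<\theta<1$ and $c\in\R^n$. Let $a$ and $z$ be nonzero vectors with disjoint supports, and put $\eta=\|z\|_p/\|a\|_p$. For $y\in\R^n$, let $\delta$ agree with $y-c-z$ on the support of $z$ and vanish elsewhere.
\begin{enumerate}
\item[(i)] Give weight $(1-\theta)/2$ to each of $c\pm a$, and weight $\theta$ to $c+z$. If $1\le q\le p$ and $F_q(y)\le F_q(c+z)$, then $\|\delta\|_p^q\le\theta^{-1}\eta^{p-q}\|z\|_p^q$.
\item[(ii)] Give weight $1-\theta$ to $c$, and weight $\theta/2$ to each of $c+z\pm a$. If $p\le2$ and $F_2(y)\le F_2(c+z)$, then $\|\delta\|_p^p\le\theta^{-1}\eta^{2-p}\|z\|_p^p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The triangle inequality and convexity give
\begin{equation}
F_q(y)\ge(1-\theta)\|a\|_p^q+\theta\|\delta\|_p^q . \label{lp-lower}
\end{equation}
The claim follows by comparison with
\[
F_q(c+z)=(1-\theta)\|a\|_p^q(1+\eta^p)^{q/p}\le(1-\theta)\|a\|_p^q+\eta^{p-q}\|z\|_p^q .
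\]

(ii) Write $y-c-z=\delta+\delta'$. Changing all signs outside the support of $z$ shows that $\|\delta+\delta'-a\|_p=\|\delta-\delta'+a\|_p$. By convexity, and since $2/p\ge1$,
\[
F_2(y)\ge\theta\|\delta+a\|_p^2\ge\theta\|a\|_p^2+\theta\|a\|_p^{2-p}\|\delta\|_p^p .
\]
The claim follows by comparison with $F_2(c+z)\le\|z\|_p^2+\theta\|a\|_p^2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-lp}]
Fix a real number $r$ strictly between $2$ and $p$. Let $s\to\infty$ through the integers, and put
\[
h=\lfloor s^r\rfloor,\qquad n=4(s+h),\qquad\theta=1/\lceil s^\gamma\rceil,
\]
where $0<\gamma<|r-2|$ is sufficiently small in terms of $p$ and $r$.

For integers $u\ge v\ge0$ with $u\le2s$ and $v\le2$, let $B(u,v)\in\cG$ be the disjoint union of $K_{u,u}$, $h$ copies of $K_{v,v}$, and isolated vertices. It has $u^2+hv^2$ edges. Its spectrum is $u\alpha+v\beta$, where
\[
\alpha=(1,0,\ldots,0,-1),\qquad
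\beta=(0,\underbrace{1,\ldots,1}_{h},0,\ldots,0,\underbrace{-1,\ldots,-1}_{h},0).
\]

\emph{Case $p>2$.} Take $c=a=s\alpha$ and $z=\beta$. The points in Lemma~\ref{lem-lp}(i) are the spectra of $B(0,0)$, $B(2s,0)$ and $B(s,1)$, and $\ebar=\Theta(s^{r-\gamma})$. Let $y$ be the spectrum of a mean ($q=2$) or a median ($q=1$). Since $c+z$ is the spectrum of a graph, $F_q(y)\le F_q(c+z)$.

If $p$ is finite, then $\eta\le s^{r/p-1}$ and $p>q$. For small $\gamma$, the lemma gives $\|\delta\|_p^p=o(h)$. If $p=\infty$, then (\ref{lp-lower}) still holds and $F_q(c+z)=(1-\theta)\|a\|_\infty^q$, so $\delta=0$. In both cases, for large $s$, at least $h$ coordinates of $y$ have absolute value at least $1/2$. The minimizer therefore has $\|y\|^2/2\ge h/8=\Theta(s^r)$ edges.

\emph{Case $p<2$.} Take $c=2\alpha+\beta$, $a=\beta$ and $z=s\alpha$. Then $c+z$ is the spectrum of $B(s+2,1)$, and $\eta=O(s^{1-r/p})$. For the mean, use Lemma~\ref{lem-lp}(ii), whose points are the spectra of $B(2,1)$, $B(s+2,0)$ and $B(s+2,2)$. For the median, when $p>1$, use Lemma~\ref{lem-lp}(i) with $q=1$; its points are the spectra of $B(2,0)$, $B(2,2)$ and $B(s+2,1)$.

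Both samples have $\ebar=\Theta(s^{2-\gamma})$. For small $\gamma$, the lemma gives $\|\delta\|_p=o(s)$ for every minimizer. Its largest eigenvalue is thus $(1+o(1))s$, so it has $\Omega(s^2)$ edges.

In each case, the number of edges of every minimizer exceeds $\ebar^{\,1+\varepsilon}$ for some fixed $\varepsilon>0$ and all large $s$. \qed
\end{proof}

\end{document}
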